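# Many Covariates Make Quadratic Inference Functions Robust: Longitudinal Linear Models with Sub-Gaussian Designs under Symmetry

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The theory of the quadratic inference function (QIF) treats a growing number $p$ of covariates as a cost, to be paid for with moment conditions. We show that a growing $p$ also makes the unmodified estimator robust. We consider a linear model with $n$ subjects, a fixed number of visits, sub-Gaussian covariates with enough within-subject variation, and the exchangeable or AR(1) basis. Either the errors or the covariates must be symmetric, but neither sparsity nor any error moment is required. For $p$ up to a small multiple of $n$, the global QIF minimizer has error $O_P(\sigma_n\sqrt{p/n})$, where $\sigma_n^2$ is a second moment Winsorized at a level determined by $p/n$. The bound survives arbitrary corruption of the responses of a fixed set of order $p$ subjects. Under further regularity conditions, which admit every multivariate $t$ law, the rate is exact when $p\to\infty$ and $p/n\to0$. The usual standard errors are then valid if $p^3/n\to0$, and throughout the range for separable Gaussian designs. For those designs we also determine the order of signal strength that smooth-threshold variable selection needs. With tail index $\alpha<1$, fixed nonzero coefficients and $p\asymp n^a$, $0<a<1$, it can be consistent exactly when $a$ *exceeds* $(2-2\alpha)/(2-\alpha)$.

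**KEYWORDS**

Quadratic Inference Functions; Diverging Number of Parameters; Longitudinal Data; Heavy Tails; Variable Selection

## 1. Introduction

Measurements taken on one subject are usually correlated, and a good regression estimator should use this fact. Generalized estimating equations (GEE; Liang and Zeger [1]) do so through a working correlation matrix. The QIF of Qu *et al.* [2] writes the inverse of that matrix in a basis and keeps one block of equations for each basis matrix. The blocks are combined by the continuously updated generalized method of moments (Hansen *et al.* [3]). Qu and Song [4] showed that, in fixed dimension, the influence of an outlying subject on the QIF is bounded.

When there are many covariates, one also has to select among them. Tian and Xue [5] combined the QIF with the smooth-threshold equations of Ueki [6]. Their procedure, SGEE-QIF, retains a covariate exactly when its full-model QIF estimate is large, so its success depends on that estimate. They take its rate of convergence as given, and they work with four error moments and $p^2/n\to0$, or $p^3/n\to0$ for normality. Cho and Qu [7] and Wang *et al.* [8] study penalized QIF with $p$ growing like a small power of $n$. The general theory of Chang *et al.* [9] covers continuous updating with $o(n^{1/2})$ equations and more than four moments. Larger dimensions have been reached by using sparsity; see Zhou and Zhang [10] and the work cited there. Heavy tails and outliers are usually handled by changing the estimating equations, as in Lv *et al.* [11], Forneron [12], and Zhang and Singer [13].

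These results do not say how many covariates the QIF itself can estimate, or how much protection it gives. We show that the two questions are linked: its surplus equations allow the QIF to delete a number of subjects proportional to $p$. For sub-Gaussian designs and under symmetry (conditions (C1)–(C3) below), we prove the following.

1) For $p\le cn$ and without error moments, the global minimizer satisfies an exponential deviation bound in which a Winsorized second moment replaces the variance. It tolerates a fixed set of order $p$ subjects with arbitrary responses.

2) If the design and the tails are also regular ((C4) and (C5)), $p\to\infty$ and $p/n\to0$, this rate is exact. The ordinary Wald statistic is asymptotically normal, even for Cauchy errors, provided that $p^3/n\to0$ or the design is separable Gaussian.

3) In the same regime, for separable Gaussian designs, we find the selection threshold of SGEE-QIF up to constants. An iteration that uses only linear algebra attains it. For fixed nonzero coefficients and power tails of index below 2, the estimator after selection converges faster than the QIF fitted to the true submodel, when $p$ is a power of $n$ that permits consistent selection.

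To our knowledge, these are the first results of this kind for the unmodified QIF. They do not contain the earlier ones, which allow nonlinear means and need no symmetry.

Several tools are borrowed. Conditioning on signs goes back to Efron [14], and Boot and Ligtenberg [15] apply it to the continuous-updating criterion at the true parameter with many equations. We use the dual form of that criterion (Newey and Smith [16]) and a restricted isometry argument in the manner of Candès and Tao [17]. The separate treatment of the largest coordinates follows Mendelson [18], and the small-ball method follows Koltchinskii and Mendelson [19]. Our Winsorizing level solves an equation of the kind that Wang *et al.* [20] use to tune Huber regression. The QIF arrives at this level with no tuning.

Section 2 gives the model and the main theorems. Section 3 treats computation, Section 4 works out errors with power tails, and Section 5 discusses limitations. All proofs are in the **Appendix**.

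## 2. Estimation and Automatic Variable Selection

### 2.1. Model and Notation

Subject $i$ has a response $Y_i\in\mathbb R^m$ and an $m\times p$ covariate matrix $X_i$, with

$$Y_i=X_i\beta_0+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

The number of visits $m\ge2$ is fixed and $p=p_n$. Put $\mathrm A_0=\{j:\beta_{0j}\ne0\}$ and $\beta_{\min}=\min_{j\in \mathrm A_0}|\beta_{0j}|$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the positive semidefinite order.

### 2.2. Quadratic Inference Functions

Let $M_1,\dots,M_s$ be fixed, linearly independent, symmetric basis matrices, and take the working variance to be constant. Define

$$Z_i=(M_1X_i,\dots,M_sX_i),\qquad g_i(\beta)=Z_i^{\mathrm T}(Y_i-X_i\beta),$$

$$S_n(\beta)=\sum_i g_i(\beta),\quad \Omega_n(\beta)=\sum_i g_i(\beta)g_i(\beta)^{\mathrm T},\quad J_n=\sum_iZ_i^{\mathrm T}X_i,\quad J=EZ_1^{\mathrm T}X_1 .$$

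With inverses in the Moore–Penrose sense, the QIF is

$$Q_n(\beta)=S_n(\beta)^{\mathrm T}\Omega_n(\beta)^{-1}S_n(\beta)=\max_{w\in\mathbb R^{sp}}\sum_i\left\{2w^{\mathrm T}g_i(\beta)-(w^{\mathrm T}g_i(\beta))^2\right\}. \tag{2.2}$$

Let $\hat\beta$ minimize $Q_n$ over all of $\mathbb R^p$. Its customary variance estimate is

$$\hat V=\{J_n^{\mathrm T}\Omega_n(\hat\beta)^{-1}J_n\}^{-1}.$$

Ties are broken in an affine equivariant way, for instance by maximizing $\sum_i\zeta_i^{\mathrm T}X_i\beta$ over the minimizers, with independent standard normal $\zeta_i$. If the set of minimizers is empty or unbounded, least squares is used.

### 2.3. Smooth-Threshold Estimating Equations

For $\lambda,\gamma>0$, let $\hat\Delta$ be diagonal with entries $\hat\delta_j=\min(1,\lambda/|\hat\beta_j|^{1+\gamma})$. The SGEE-QIF equation of [5] is

$$(I-\hat\Delta)U_n(\beta)+\hat\Delta\beta=0,\qquad U_n(\beta)=-nJ_n^{\mathrm T}\Omega_n(\beta)^{-1}S_n(\beta). \tag{2.3}$$

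Its solutions vanish outside the selected set

$$\hat{\mathrm A}=\{j:|\hat\beta_j|>t\},\qquad t=\lambda^{1/(1+\gamma)}.$$

We denote by $\tilde\beta$ a solution nearest to $\hat\beta$.

### 2.4. Finite-Sample and Asymptotic Properties

In the following conditions $K$ is a fixed constant.

**(C1).** The span of $M_1,\dots,M_s$ contains $I_m$ and an orthogonal projection other than $0$ and $I_m$.

**(C2).** $\operatorname{vec}(X_i)=\mu+\Gamma z_i$ with $\|\mu\|,\|\Gamma\|\le K$. The entries of $z_i$ are independent, with mean 0, variance 1 and sub-Gaussian norm at most $K$. Also $EX_i^{\mathrm T}X_i\succeq K^{-1}I$, and at most $p/4$ eigenvalues of $\Gamma\Gamma^{\mathrm T}$ are below $K^{-1}$.

**(C3).** $\varepsilon_i=L_ie_i$, where the triples $(X_i,L_i,e_i)$ are i.i.d., $e_i$ is independent of $(X_i,L_i)$, and $P(e_i=0)\le1/2$. The $m\times m$ matrix $L_i$ has singular values in $[K^{-1},K]$. Either $e_i\overset d=-e_i$ or $(X_i,L_i)\overset d=(-X_i,L_i)$.

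Write $W(u)=E\{e_1e_1^{\mathrm T}\min(1,u^2/\|e_1\|^2)\}$ and $v(u)=\operatorname{tr}W(u)=E\min(\|e_1\|^2,u^2)$.

**(C4).** The nonzero eigenvalues of $EZ_i^{\mathrm T}Z_i$ are at least $K^{-1}$.

**(C5).** The law of $e_i$ does not depend on $n$. For some $\kappa>0$, all large $u$ and all $x\ge1$,
$$W(u)\succeq\kappa v(u)I,\qquad v(xu)\le\kappa^{-1}x^{2-\kappa}v(u).$$

Some statements use the separable Gaussian design:

**(G).** $\operatorname{vec}(X_i)\sim N(0,\Sigma\otimes R)$, the eigenvalues of $\Sigma$ and $R$ are bounded away from $0$ and $\infty$, and $L_i=I$.

Condition (C2) allows an intercept and a small fraction of time-invariant covariates. Through $L_i$, the error correlation may depend on the covariates in an unknown way. Condition (C5) holds if $e_i$ has a finite nonsingular second moment matrix, and it holds for every nondegenerate multivariate $t$ law. Condition (G) implies (C2), (C4) and the symmetry in (C3), so under (G) the errors may be skewed.

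Let $\eta\in(0,1/4]$ be the constant in Theorem 1. Define $b_n>0$ and $\sigma_n$ by

$$v(b_n)/b_n^2=\eta p/n,\qquad \sigma_n^2=v(b_n). \tag{2.4}$$

The solution exists and is unique, because $v(b)/b^2$ decreases continuously from $P(e_1\neq0)$ to $0$, and does so strictly once below $P(e_1\ne0)$.

**Theorem 1.** Assume (C1)–(C3). There are positive constants $\eta,c,C$, depending only on $K$ and the basis, such that the following hold for $p\le cn$ and any fixed set $B$ of subjects.

1) Let $|B|\le\eta p$. With probability at least $1-C\exp(-cp)$, simultaneously for all replacements of the responses $Y_i$, $i\in B$, the function $Q_n$ attains its minimum and every minimizer satisfies
$$\|\hat\beta-\beta_0\|\le C\sigma_n\sqrt{p/n}.$$

2) Let $|B|\ge Cp$ and assume (C4). With probability at least $1-2\exp(-p)$, every $\beta\in\mathbb R^p$ can be made a global minimizer by replacing these responses.

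**Remark.** We always have $\sigma_n^2\le E\|e_1\|^2$, so two moments give the rate $\sqrt{p/n}$ with exponentially small failure probability. For a fixed error law, one moment gives consistency whenever $p/n\to0$, since $\sigma_n\sqrt{\eta p/n}=E\min(\|e_1\|^2/b_n,b_n)\to0$. If $p\asymp n$, then $\sigma_n$ is bounded for *every* fixed error law.

From now on the responses are uncorrupted. The next theorem shows that the rate is exact and that $\hat V$ estimates it.

**Theorem 2.** Assume (C1)–(C5), $p\to\infty$ and $p/n\to0$.

1) With probability tending to one, the eigenvalues of $\hat V$ lie between two positive multiples of $\sigma_n^2/n$. Moreover,
$$\|\hat\beta-\beta_0\|^2/\operatorname{tr}\hat V\xrightarrow{P}1 .$$

2) If (G) holds or $p^3/n\to0$, then for any deterministic unit vectors $a=a_n$,
$$a^{\mathrm T}(\hat\beta-\beta_0)\big/(a^{\mathrm T}\hat Va)^{1/2}\xrightarrow{L}N(0,1).$$

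3) If $E\|e_1\|^2<\infty$ and $\Omega_0=Eg_1(\beta_0)g_1(\beta_0)^{\mathrm T}$, then
$$n\operatorname{tr}\hat V\big/\operatorname{tr}\{(J^{\mathrm T}\Omega_0^{-1}J)^{-1}\}\xrightarrow{P}1.$$

Thus, when the variance is finite, the squared error has its classical efficient value for all diverging $p=o(n)$.

For selection, put $r_n=\sigma_n\sqrt{\log p/n}$ under (G). For other designs put
$$r_n=\sigma_nn^{-1/2}\{\sqrt{\log p}+(p^3/n)^{1/4}\}.$$

**Theorem 3.**

1) Assume either the conditions of Theorem 2, or (C1), (C3) and (G) with $p\to\infty$ and $p\le cn$. Then $\max_j|\hat\beta_j-\beta_{0j}|=O_P(r_n)$. Hence $P(\hat{\mathrm A}=\mathrm A_0)\to1$ for any threshold, possibly data dependent, such that
$$t/r_n\xrightarrow{P}\infty,\qquad P(3t\le\beta_{\min})\to1. \tag{2.5}$$

2) Assume the conditions of Theorem 2 and (G). If $1\le|\mathrm A_0|\le p/2$ and $\beta_{\min}=o(r_n)$, then
$$P\{\hat{\mathrm A}=\mathrm A_0\text{ for some }(\lambda,\gamma)\}\to0.$$

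**Theorem 4.** Assume the conditions of Theorem 2, (2.5), $p\log n=O(n)$ and $\|\beta_0\|=O(1)$. Let $d=|\mathrm A_0|\ge1$ be fixed. With probability tending to one, $\tilde\beta$ exists, it has support $\mathrm A_0$, and the eigenvalues of
$$\tilde V=\left[\{J_n^{\mathrm T}\Omega_n(\tilde\beta)^{-1}J_n\}_{\mathrm A_0\mathrm A_0}\right]^{-1}$$
are of exact order $\sigma_n^2/n$. Furthermore,
$$\tilde V^{-1/2}(\tilde\beta-\beta_0)_{\mathrm A_0}\xrightarrow{L}N(0,I_d).$$

## 3. Computation

### 3.1. Algorithm

Although $Q_n$ is not convex, under (G) the usual reweighting iteration reaches the same rate as its minimizer.

Step 1. Choose a starting value $\beta^{(0)}$.

Step 2. With $\Omega_n$ and $S_n$ evaluated at $\beta^{(\nu)}$, set
$$\beta^{(\nu+1)}=\beta^{(\nu)}+(J_n^{\mathrm T}\Omega_n^{-1}J_n)^{-1}J_n^{\mathrm T}\Omega_n^{-1}S_n .$$

Step 3. Stop after $\lceil\log n\rceil$ updates, and use the last iterate to form $\hat\Delta$.

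**Theorem 5.** Assume the conditions of Theorem 2 and (G). With probability tending to one, for all starting values and all $\nu$,
$$\|\beta^{(\nu+1)}-\beta_0\|\le C\sqrt{p/n}\,\left(\sigma_n+\|\beta^{(\nu)}-\beta_0\|\right).$$
In particular, every root of $U_n$ is within $2C\sigma_n\sqrt{p/n}$ of $\beta_0$. If $\beta^{(0)}$ is the least squares estimator, the last iterate can replace $\hat\beta$ in part 1) of Theorem 3 and in Theorem 4.

### 3.2. Choosing the Tuning Parameters

The tails need not be known. Under the conditions of Theorem 2 and (G), take
$$t=\ell_n(p^{-1}\operatorname{tr}\hat V\,\log p)^{1/2},$$
where $\ell_n\to\infty$ arbitrarily slowly. By Theorem 2, this choice satisfies (2.5) whenever $\beta_{\min}/(\ell_nr_n)\to\infty$.

### 3.3. Choosing the Basis Matrices

Both bases described in [5] satisfy (C1). The span of the exchangeable basis contains the projection onto constant vectors. For $m\ge3$, the three-matrix AR(1) basis contains the projection onto the first and last visits. Some condition on the basis is needed: with $I_m$ alone the estimator is least squares, which one response can move arbitrarily far.

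## 4. Errors with Power Tails

In this section we assume (C1), (C3), (C5), (G) and
$$P(\|e_1\|>u)\asymp u^{-\alpha},\quad 0<\alpha<2,\qquad p\asymp n^a,\quad 0<a<1 .$$
The nonzero coefficients are fixed in number and value, and there is at least one. Here $v(u)\asymp u^{2-\alpha}$, so $b_n\asymp(n/p)^{1/\alpha}$ and

$$\sigma_n/\sqrt n\asymp n^{1/\alpha-1}p^{1/2-1/\alpha}. \tag{4.1}$$

Each coefficient is therefore estimated more accurately as more coefficients are estimated. For Cauchy errors the standard error is of order $p^{-1/2}$.

**Corollary 1.** Some choice of tuning parameters gives $P(\hat{\mathrm A}=\mathrm A_0)\to1$ if and only if
$$a>\frac{2-2\alpha}{2-\alpha}.$$

**Corollary 2.** Suppose (2.5) holds. Let $\beta^{\mathrm{or}}$ be any root of the QIF estimating equation, or of a GEE with a fixed positive definite working correlation, built from the active covariates alone. Then
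$$\|\tilde\beta-\beta_0\|\big/\|\beta^{\mathrm{or}}-\beta_0\|=O_P(p^{1/2-1/\alpha})=o_P(1).$$

**Remark.** Equation (2.3) keeps the estimating equations of the discarded covariates, whereas the update in Section 3.1 of [5] drops them. Corollary 2 shows that, under heavy tails, this difference changes the rate of convergence.

## 5. Discussion

The mechanism behind these results is Lemma 2. Given a set of at most a small multiple of $p$ subjects, the QIF equations can be combined into a well-conditioned estimating equation from which those subjects are absent. The maximum in (2.2) ranges over all combinations, so the outlying subjects never have to be identified.

There are several limitations. The constants are not optimized, and we report no simulations. The corrupted set is chosen without seeing the data, although the corrupted values may depend on all of it. Only responses are corrupted. For non-Gaussian designs, we prove normality of the full-model estimator only when $p^3/n\to0$. Finally, the rates are exact for the QIF but are not claimed to be minimax: when $p=o(n)$ and the variance is infinite, a purpose-built robust estimator can converge faster. Nonlinear links and the limit law for $p\asymp n$ are not treated here.

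## Appendix. Proof of Theorems

### Preliminaries

The constants $c,C$ may change from line to line. We abbreviate "with probability tending to one" by w.h.p.

Multiplying $(X_i,Y_i)$ by a sign changes neither $g_i(\cdot)$ nor $Z_i^{\mathrm T}X_i$. In the second case of (C3), multiplication by independent random signs produces the first case. We may therefore write $e_i=\xi_ie_i'$, where the $\xi_i$ are independent uniform signs, independent of $\mathcal F=\sigma(X_i,L_i,e_i':i\le n)$.

Put
$$\rho=\sqrt{p/n},\qquad k=\lfloor p^2/n\rfloor,\qquad \omega=\sqrt p\,b_n,\qquad \theta=n(\beta-\beta_0)/\omega,\qquad \hat J=J_n/n.$$
Note that $\omega/n=\sigma_n/\sqrt{\eta n}$. Let $G$ have rows $g_i(\beta_0)^{\mathrm T}/\omega$, and let $D(\theta)$ have rows $(Z_i^{\mathrm T}X_i\theta)^{\mathrm T}/n$. Then $G(\theta)=G-D(\theta)$ has rows $g_i(\beta)^{\mathrm T}/\omega$, and
$$G(\theta)^{\mathrm T}\mathbf 1=G^{\mathrm T}\mathbf 1-\hat J\theta.$$

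The value $Q(\theta)=Q_n(\beta)$ is the squared length of the projection of $\mathbf 1$ onto the column space of $G(\theta)$. Hence

$$|w^{\mathrm T}G(\theta)^{\mathrm T}\mathbf 1|\le\|G(\theta)w\|\,Q(\theta)^{1/2}. \tag{A.1}$$

A set of subjects used as a subscript selects and stacks the corresponding rows. Since $I_m$ is in the span of the basis, (C2) shows that the singular values of $J$ lie in $[c,C]$. Let $\Pi$ be the orthogonal projection onto $\ker J^{\mathrm T}$.

We use two standard bounds. First, let $\Xi_i$ be independent matrices with at most $sp$ rows and columns, whose bilinear forms at unit vectors have sub-exponential norm at most $h_i$. Bernstein's inequality and a net argument [21] give, for $x\ge p$ and with probability at least $1-2\exp(-x)$,

$$\Big\|\sum_i(\Xi_i-E\Xi_i)\Big\|\le C\Big\{\Big(x\sum_ih_i^2\Big)^{1/2}+x\max_ih_i\Big\}. \tag{A.2}$$

Second, if $z$ has entries as in (C2), then for any matrix $F$ and vector $y$ ([22], Corollary 2.4),

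$$P(\|Fz-y\|<\|F\|_F/2)\le2\exp(-c\|F\|_F^2/\|F\|^2). \tag{A.3}$$

**Lemma 1.** Under (C1) and (C2), there is $c_0>0$ such that $\operatorname{tr}\{\Pi\operatorname{Cov}(Z_1^{\mathrm T}y)\}\ge c_0p$ for every unit $y\in\mathbb R^m$.

*Proof.* The span of the basis contains nonzero orthogonal projections $P_1,P_2$ with $P_1+P_2=I$. Label them so that $\|P_1y\|^2\ge1/2$. There is a linear map $(a_1,a_2)\mapsto w$ from $\mathbb R^{2p}$ to $\mathbb R^{sp}$ with $\|w\|\asymp\|a_1\|+\|a_2\|$ and
$$Z_1w=P_1X_1a_1+P_2X_1a_2 .$$
Then $J^{\mathrm T}w=H_1a_1+H_2a_2$, where $H_l=EX_1^{\mathrm T}P_lX_1$.

Let $\mathcal N$ be the span of the eigenvectors of $\Gamma\Gamma^{\mathrm T}$ with eigenvalues below $1/K$. Let $f$ be a unit vector in the range of $P_2$. Impose the linear constraints
$$H_1a_1+H_2a_2=0,\qquad \operatorname{vec}(fa_2^{\mathrm T})\perp\mathcal N,\qquad \operatorname{vec}(P_1ya_1^{\mathrm T}+P_2ya_2^{\mathrm T})\perp\mathcal N .$$
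They leave a subspace of dimension at least $2p-p-p/2=p/2$. On this subspace,
$$\|a_2\|^2/K\le\operatorname{Var}(f^{\mathrm T}X_1a_2)\le a_2^{\mathrm T}H_2a_2=-a_2^{\mathrm T}H_1a_1\le C\|a_1\|\|a_2\|.$$
Thus $\|a_2\|\le C\|a_1\|$, and
$$\operatorname{Var}(y^{\mathrm T}Z_1w)\ge\|P_1y\|^2\|a_1\|^2/K\ge c\|w\|^2.$$
These $w$ form a subspace of $\ker J^{\mathrm T}$ of dimension at least $p/2$. Taking the trace over it proves the lemma. ∎

Let $O=B\cup\{i:\|e_i\|>b_n\}$. Let $T(\theta)$ index the $k$ largest values of $\|X_i\theta\|$; it is empty if $k=0$.

**Lemma 2 (deletion).** Assume (C1)–(C3) and $|B|\le\eta p$, with $\eta$ and then $p/n$ sufficiently small. With probability at least $1-C\exp(-cp)$, the following hold for all values of the responses in $B$.

(a) $|O|\le3\eta p$, $\|\hat J-J\|\le C\rho$, $\|G_{O^c}\|\le C$, $\|G_{O^c}^{\mathrm T}\mathbf 1\|^2\le Cp$ and $Q(0)\le Cp$.

(b) For every $S=O\cup T$ with $|T|\le k$, we have $\|X_S\|^2+\|Z_S\|^2\le Cp$. Moreover, for all $a\in\mathbb R^p$ and $y\in\mathbb R^{m|S|}$ there is $w$ with
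$$J^{\mathrm T}w=a,\qquad Z_Sw=y,\qquad\|w\|\le C(\|a\|+\|y\|/\sqrt p).$$

(c) $\|D(\theta)_{T(\theta)^c}\|\le C\|\theta\|/\sqrt n$ for every $\theta$.

*Proof.* (a) By (2.4) and Chernoff's bound,
$$\sum_i\min(\|e_i\|^2/b_n^2,1)\le2\eta p$$
with probability at least $1-\exp(-\eta p/3)$. This bounds $|O|$. The bound on $\hat J$ follows from (A.2).

Given the $e_i$, apply (A.2) to $G_{O^c}^{\mathrm T}G_{O^c}$ with $h_i=C\|e_i\|^2/\omega^2$. On $O^c$ we have $h_i\le C/p$ and $\sum h_i\le C$, so $\|G_{O^c}\|\le C$.

The projection of $\mathbf 1$ onto the column space of $G_{O^c}$ has the same length as $P'\xi$, for an $\mathcal F$-measurable projection $P'$ of rank at most $sp$. With $\zeta$ standard normal and expectations conditional on $\mathcal F$,
$$E\exp(\|P'\xi\|^2/4)=E\exp(\zeta^{\mathrm T}P'\xi/\sqrt2)\le E\exp(\|P'\zeta\|^2/4)\le2^{sp/2}.$$
So $\|P'\xi\|^2\le Cp$ with probability at least $1-\exp(-p)$, which bounds $\|G_{O^c}^{\mathrm T}\mathbf 1\|$. Each summand in (2.2) is at most 1, so $Q(0)\le|O|+\|P'\xi\|^2$.

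(b) Apply (A.2) with $x=p+2|T|\log(3n/|T|)$ and take a union bound over all nonempty $T$. With probability at least $1-2\exp(-p)$,

$$\|X_T\|^2+\|Z_T\|^2\le C\{p+|T|\log(3n/|T|)\}\quad\text{for all }T. \tag{A.4}$$

For small $p/n$ and $k\ge1$,
$$k\log(3n/k)\le(p^2/n)\log(3n^2/p^2)\le\eta p.$$
Thus $k\le\eta p$, and there are at most $\exp(\eta p)$ sets $T$ with $|T|\le k$.

Condition on the $e_i$, which fixes $O$. Applying (A.2) to $O$ and (A.4) to $T$ gives $\|X_S\|^2+\|Z_S\|^2\le C_1^2p$.

Fix $S$ and a unit $y\in\mathbb R^{m|S|}$. The vector $\Pi Z_S^{\mathrm T}y$ is an affine function of $(z_i)_{i\in S}$. Its covariance has norm at most $C$ and, by Lemma 1, trace at least $c_0p$. By (A.3), its length is at least $\sqrt{c_0p}/2$, except with probability $2\exp(-c_1p)$.

A net of the unit sphere with mesh $\sqrt{c_0}/(4C_1)$ has at most $\exp(C_2|S|)$ points, and $|S|\le4\eta p$. None of $c_0,c_1,C_1,C_2$ depends on $\eta$. Choose $\eta\le1/4$ with $(4C_2+1)\eta\le c_1/2$. A union bound over the nets and over $T$ then gives
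$$Z_S\Pi Z_S^{\mathrm T}\succeq(c_0p/16)I\quad\text{for all such }S.$$
With $w_0=J(J^{\mathrm T}J)^{-1}a$, the required vector is
$$w=w_0+\Pi Z_S^{\mathrm T}(Z_S\Pi Z_S^{\mathrm T})^{-1}(y-Z_Sw_0).$$

(c) Let $\|\theta\|=\|w\|=1$, $x_i=\|X_i\theta\|^2$ and $x_i'=\|Z_iw\|^2$. It suffices to show that $\sum_{i\notin T(\theta)}x_ix_i'\le Cn$.

By (A.4), the $j$th largest term of either sequence is at most $C\{p/j+\log(3n/j)\}$. The squares of these bounds, summed over $j>k$, total at most $C\{p^2/(k+1)+n\}\le Cn$. Let $T'$ index the $k$ largest $x_i'$. By the Cauchy–Schwarz inequality, the indices outside $T(\theta)\cup T'$ contribute at most $Cn$. On $T'\setminus T(\theta)$ we have
$$x_i\le C\{n/p+\log(3n^2/p^2)\}\le Cn/p,$$
while $\sum_{T'}x_i'\le Cp$. These indices also contribute at most $Cn$. ∎

Take $T=T(\theta)$ and $y=0$ in (b), and use (a) and (c). For every $\theta$ and every unit $a$, we obtain $w$ with

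$$J^{\mathrm T}w=a,\qquad\|w\|+\|Gw\|\le C,\qquad\|G(\theta)w\|\le C\phi(\theta), \tag{A.5}$$

where $\phi(\theta)=1+\|\theta\|/\sqrt n$.

### Proof of Theorem 1

1) Work on the event of Lemma 2. Suppose $\theta\ne0$ and $Q(\theta)\le Q(0)$. Take $a=\theta/\|\theta\|$ in (A.5). By (A.1),
$$(1-C\rho)\|\theta\|\le w^{\mathrm T}\hat J\theta=w^{\mathrm T}G^{\mathrm T}\mathbf 1-w^{\mathrm T}G(\theta)^{\mathrm T}\mathbf 1\le C\phi(\theta)Q(0)^{1/2}\le C\sqrt p+C\rho\|\theta\|.$$
For small $\rho$ this gives $\|\theta\|\le C\sqrt p$, which is the stated bound. By (2.2), $Q$ is lower semicontinuous. The set $\{Q\le Q(0)\}$ is therefore compact, and the minimum is attained.

2) Let $\mathcal L$ be the range of $EZ_1^{\mathrm T}Z_1$. Almost surely it contains the range of every $Z_i^{\mathrm T}$. By (C4) and (A.2), $Z_B^{\mathrm T}Z_B$ is positive definite on $\mathcal L$ with the stated probability. For any $\beta$ we can then solve
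$$Z_B^{\mathrm T}y=-\sum_{i\notin B}g_i(\beta).$$
The responses $Y_B=X_B\beta+y$ give $Q_n(\beta)=0$. ∎

### Proof of Theorem 2

We now assume the conditions of Theorem 2 and take $B=\emptyset$. Constants may also depend on the law of $e_1$. The space $\mathcal L$ contains the columns of $J$ and $\hat J$, all the $g_i(\beta)$, and the vectors constructed in Lemma 2. We restrict vectors $w$ and weighting matrices to $\mathcal L$. Write
$$\Omega(\theta)=G(\theta)^{\mathrm T}G(\theta),\quad\Omega=\Omega(0),\quad H=J^{\mathrm T}\Omega^{-1}J,\quad\hat H(\theta)=\hat J^{\mathrm T}\Omega(\theta)^{-1}\hat J.$$
Then $\hat V=(\omega/n)^2\hat H(\hat\theta)^{-1}$. The matrices $\Omega$, $H$ and $\hat J$ are $\mathcal F$-measurable.

If $\Psi=F^{\mathrm T}F\succeq cI$ and $\|F'\|$ is small, the singular values of $(F-F')\Psi^{-1/2}$ are $1+O(\|F'\|)$. Consequently

$$\left\|\Psi^{1/2}\{(F-F')^{\mathrm T}(F-F')\}^{-1}\Psi^{1/2}-I\right\|\le C\|F'\|. \tag{A.6}$$

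This requires no upper bound on $\Psi$.

**Lemma 3.** The following hold w.h.p.

(a) If $\mathcal I$ is the set of odd or of even indices and $|T|\le k$, then $G_{\mathcal I\setminus T}^{\mathrm T}G_{\mathcal I\setminus T}\succeq cI$.

(b) For $\|\theta\|\le c\sqrt n$, we have $\Omega(\theta)\succeq cI$, and the eigenvalues of $\hat H(\theta)$ and $H$ lie in $[c,C]$. For every $\theta$ with $\Omega(\theta)$ invertible, $\hat H(\theta)\succeq c\phi(\theta)^{-2}I$.

(c) $\|\hat H(\hat\theta)^{-1}-H^{-1}\|_F\le Cp/\sqrt n$.

*Proof.* (a) Since $p/n\to0$, we have $b_n\to\infty$. Let $u=b_n/x$ for a large constant $x$. By (C5) and (2.4),
$$nv(u)\ge\Lambda pu^2,\qquad\Lambda=\kappa\eta x^\kappa .$$
Replacing $e_i$ by $\bar e_i=e_i\min(1,u/\|e_i\|)$ can only decrease $g_i(\beta_0)g_i(\beta_0)^{\mathrm T}$. Put $\bar g_i=Z_i^{\mathrm T}L_i\bar e_i$.

The entries of $\sum_{\mathcal I}\bar e_i\bar e_i^{\mathrm T}$ have variance at most $nu^2v(u)\le\{nv(u)\}^2/(\Lambda p)$. This matrix is therefore $|\mathcal I|W(u)+o_P(nv(u))$. By (C3)–(C5), the mean of $\sum_{\mathcal I}\bar g_i\bar g_i^{\mathrm T}$ given the $e_i$ is w.h.p. at least $cnv(u)I$. By (A.2), the deviation from this mean is w.h.p. at most
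$$C\{u\sqrt{pnv(u)}+pu^2\}\le Cnv(u)/\sqrt\Lambda .$$
Removing $T$ costs at most $Cu^2\|Z_T\|^2\le Cnv(u)/\Lambda$. These constants do not depend on $x$. For large fixed $x$, what remains is at least $cnv(u)I\succeq c'\omega^2I$.

(b) Part (a) and Lemma 2(c) bound the singular values of $G(\theta)_{T(\theta)^c}$ from below. This gives $\Omega(\theta)\succeq cI$ and the upper bounds. For unit $a$ and $w$ as in (A.5),
$$1/2\le w^{\mathrm T}\hat Ja\le\|G(\theta)w\|\{a^{\mathrm T}\hat H(\theta)a\}^{1/2}.$$
This gives the lower bound on $\hat H(\theta)$. The same argument applies to $H$.

(c) By Theorem 1, $\|\hat\theta\|\le C\sqrt p$. Deleting the rows in $T(\hat\theta)$ changes each of $\Omega(\hat\theta)^{-1}$ and $\Omega^{-1}$ by a matrix of rank at most $k$ and norm at most $C$. After deletion, the two inverses differ by at most $C\rho$ in norm, by Lemma 2(c) and (A.6). Since $\|\hat J-J\|\le C\rho$,
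$$\|\hat H(\hat\theta)-H\|_F\le C(\sqrt k+\rho\sqrt p)\le Cp/\sqrt n.$$
Part (b) transfers this bound to the inverses. ∎

**Lemma 4.** Let $\theta^*=H^{-1}J^{\mathrm T}\Omega^{-1}G^{\mathrm T}\mathbf 1$. Then $\|\hat\theta-\theta^*\|^2=O_P(p\rho)$.

*Proof.* Define
$$N=\Omega^{-1}-\Omega^{-1}JH^{-1}J^{\mathrm T}\Omega^{-1},\qquad w^*=NG^{\mathrm T}\mathbf 1,\qquad y^*=Gw^* .$$
Then $J^{\mathrm T}w^*=0$, $\Omega w^*=G^{\mathrm T}\mathbf 1-J\theta^*$, $N\Omega N=N$ and $\|N\|\le C$. Also $GNG^{\mathrm T}$ is a projection of rank at most $sp$. Each of $\|\theta^*\|^2$, $\|w^*\|^2$ and $\|y^*\|^2$ is at most $CQ(0)\le Cp$.

*Small sets of subjects.* Given $\mathcal F$, the quantities $\theta^*$, $w^*$ and $\xi_iy_i^*$ are linear in the signs. Their covariances are $H^{-1}$, $N$ and $\pi_i=(GNG^{\mathrm T})_{ii}$, where $\pi_i\le1$ and $\sum\pi_i\le sp$.

Suppose $k\ge1$. Lemma 2(b) gives $\|X_i\|_F^2+\|Z_i\|_F^2\le Cp$ for all $i$. By Khintchine's inequality, w.h.p.
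$$E\left(\|Z_iw^*\|^8/p^4+|y_i^*|^8\mid\mathcal F\right)\le C,\qquad E\left(y_i^{*2}\|X_i\theta^*\|^2\mid\mathcal F\right)\le Cp\pi_i .$$
Hölder's inequality and $k^{3/4}n^{1/4}\le p\rho$ now give, uniformly over $|T|\le k$,

$$\sum_{i\in T}\left(\|Z_iw^*\|^2/p+y_i^{*2}\right)=O_P(p\rho),\qquad\sum_{i\in T}y_i^{*2}\|X_i\theta^*\|^2=O_P(p^2). \tag{A.7}$$

If $k=0$, (A.7) is trivial.

*Upper bound at $\theta^*$.* We have
$$G(\theta^*)^{\mathrm T}(\mathbf 1-y^*)=(J-\hat J)\theta^*+D(\theta^*)^{\mathrm T}y^* .$$
The first term is $O_P(\rho\sqrt p)$. By Lemma 2(c), so is the contribution to the second term from rows outside $T(\theta^*)$. By (A.7) and Lemma 2(b), the remaining rows contribute $O_P(p^{3/2}/n)$, which is smaller. Since $\Omega(\theta^*)\succeq cI$, the projection of $\mathbf 1-y^*$ onto the column space of $G(\theta^*)$ has length $O_P(\rho\sqrt p)$. Hence

$$Q(\theta^*)\le\|y^*\|^2+O_P(p\rho). \tag{A.8}$$

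*Lower bound at $\hat\theta$.* Let $T=T(\hat\theta)$ and $h=\hat\theta-\theta^*$, so that $\|h\|\le C\sqrt p$. By Lemma 2(b), choose $w_1$ and $w_2$ with
$$J^{\mathrm T}w_1=0,\qquad Z_Tw_1=-Z_Tw^*,\qquad Z_{O\setminus T}w_1=0,$$
$$J^{\mathrm T}w_2=-h,\qquad Z_{O\cup T}w_2=0 .$$
Lemma 2 and (A.7) give
$$\|w_1\|^2+\|Gw_1\|^2=O_P(p\rho),\qquad\|w_2\|+\|Gw_2\|\le C\|h\|.$$

Let $w=w^*+w_1+\tau w_2$ for a small constant $\tau>0$. Both $\|w\|$ and $\|Gw\|$ are $O_P(\sqrt p)$. Since $Z_Tw=0$, Lemma 2(c) gives $\|D(\hat\theta)w\|=O_P(\rho\sqrt p)$. Inserting $w$ in the dual form (2.2), we obtain
$$\begin{aligned}Q(\hat\theta)&\ge2w^{\mathrm T}(G^{\mathrm T}\mathbf 1-J\hat\theta)-\|Gw\|^2-O_P(p\rho)\\&=\|y^*\|^2-\|G(w_1+\tau w_2)\|^2+2\tau\|h\|^2-O_P(p\rho)\\&\ge\|y^*\|^2+\tau\|h\|^2-O_P(p\rho).\end{aligned}$$
Since $Q(\hat\theta)\le Q(\theta^*)$, comparison with (A.8) proves the lemma. ∎

**Lemma 5.** Let $\mathrm A\subset\{1,\dots,p\}$ and the unit vector $a\in\mathbb R^{\mathrm A}$ be deterministic. Let $J_{\mathrm A}$ consist of the columns of $J$ in $\mathrm A$, and put $w_a=\Omega^{-1}J_{\mathrm A}(H_{\mathrm{AA}})^{-1}a$. Then $\max_i|G_iw_a|=o_P(1)$.

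*Proof.* The vector $w_a$ minimizes $\|Gw\|^2$ subject to $J_{\mathrm A}^{\mathrm T}w=a$. The minimum is $f=a^{\mathrm T}(H_{\mathrm{AA}})^{-1}a\le C$.

Let $w^{(i)}$ and $f_i$ be the minimum-norm minimizer and the minimum after row $i$ is removed. The remaining rows include all odd or all even indices. Lemma 3(a) therefore gives $\max_i\|w^{(i)}\|\le C$ w.h.p. Also $(G_iw_a)^2\le f-f_i$.

If $i\notin O$, then
$$f-f_i\le(G_iw^{(i)})^2\le C\|e_i\|^2\|Z_iw^{(i)}\|^2/\omega^2.$$
If $i\in O$, Lemma 2(b) supplies $w'$ with $J^{\mathrm T}w'=0$, $Z_iw'=-Z_iw^{(i)}$ and $Z_{O\setminus\{i\}}w'=0$. The vector $w^{(i)}+w'$ is feasible, and the cross term vanishes by optimality of $w^{(i)}$. Thus
$$f-f_i\le\|G_{O^c}w'\|^2\le C\|Z_iw^{(i)}\|^2/p=Cb_n^2\|Z_iw^{(i)}\|^2/\omega^2.$$
Combining the two cases, w.h.p.
$$\sum_i(G_iw_a)^4\le C\omega^{-4}\sum_i\min(\|e_i\|,b_n)^4\,\|Z_iw^{(i)}\|^4\,1\{\|w^{(i)}\|\le C\}.$$
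Since $e_i$, $Z_i$ and $w^{(i)}$ are independent, the right side has expectation at most $Cnb_n^2\sigma_n^2/\omega^4\le C/p\to0$. ∎

We can now prove the three parts of the theorem.

1) The eigenvalue bounds are Lemma 3(b). Given $\mathcal F$, $\|\theta^*\|^2$ has mean $\operatorname{tr}H^{-1}\asymp p$ and variance at most $2\|H^{-1}\|_F^2\le Cp$. Lemma 4 then gives $\|\hat\theta\|^2=\operatorname{tr}H^{-1}+o_P(p)$. Lemma 3(c) gives the same expansion for $\operatorname{tr}\hat H(\hat\theta)^{-1}$.

2) Suppose $p^3/n\to0$. Lemmas 3(c) and 4 allow us to replace $\hat\theta$ by $\theta^*$ and $\hat H(\hat\theta)$ by $H$. Given $\mathcal F$, $a^{\mathrm T}\theta^*$ is a weighted sum of independent signs with variance $a^{\mathrm T}H^{-1}a\ge c$. Lemma 5, with $\mathrm A=\{1,\dots,p\}$, verifies Lindeberg's condition.

Suppose instead that (G) holds. By equivariance we may take $\Sigma=I$. The joint law of $(\hat\beta-\beta_0,\hat V)$ is then rotation invariant. We may therefore replace $a$ by an independent vector $U$ that is uniform on the sphere. Now
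$$\frac{\sqrt p\,U^{\mathrm T}(\hat\beta-\beta_0)}{\|\hat\beta-\beta_0\|}\xrightarrow{L}N(0,1),\qquad\frac{p\,U^{\mathrm T}\hat VU}{\operatorname{tr}\hat V}\xrightarrow{P}1,$$
the latter because the eigenvalues of $\hat V$ are comparable. Part 1) completes the argument.

3) Here the eigenvalues of $\Omega_0$ on $\mathcal L$ lie in $[c,C]$. Since $u^2P(\|e_1\|>u)\to0$, we can choose $u_n\to\infty$ with $pu_n^2/n\to0$ and $nP(\|e_1\|>u_n)=o(p)$.

The subjects with $\|e_i\|\le u_n$ contribute $\Omega_0+o_P(1)$, in operator norm, to $\Omega_n(\beta_0)/n$. This follows from the law of large numbers for $e_ie_i^{\mathrm T}$ and from (A.2) given the $e_i$. The other subjects contribute a positive semidefinite matrix of rank $o_P(p)$. Hence
$$\|n\Omega_n(\beta_0)^{-1}-\Omega_0^{-1}\|_F=o_P(\sqrt p).$$
As $\omega^2/n\asymp1$, Lemma 3(b) gives
$$(\omega^2/n)\operatorname{tr}H^{-1}=\operatorname{tr}\{(J^{\mathrm T}\Omega_0^{-1}J)^{-1}\}+o_P(p).$$
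Lemma 3(c) completes the proof. ∎

### Proof of Theorem 3

1) Under the conditions of Theorem 2, Hoeffding's inequality given $\mathcal F$ yields $\max_j|\theta_j^*|=O_P(\sqrt{\log p})$. Lemma 4 adds $O_P\{(p^3/n)^{1/4}\}$. This gives the bound for general designs.

Under (G), the law of $\Sigma^{1/2}(\hat\beta-\beta_0)$ is rotation invariant. Thus

$$\hat\beta-\beta_0\overset d=\|\Sigma^{1/2}(\hat\beta-\beta_0)\|\,\Sigma^{-1/2}\zeta/\|\zeta\|, \tag{A.9}$$

where $\zeta\sim N(0,I_p)$ is independent of $\hat\beta$. Theorem 1 and the Gaussian maximal inequality give the bound. Under (2.5), every coordinate error is w.h.p. below $t$, so $\hat{\mathrm A}=\mathrm A_0$.

2) By Theorem 2, the first factor in (A.9) is w.h.p. of exact order $\sigma_n\sqrt{p/n}$. Since $\Sigma^{-1}\succeq cI$ and there are at least $p/2$ inactive indices, Anderson's inequality gives
$$\max_{j\notin\mathrm A_0}|(\Sigma^{-1/2}\zeta)_j|\ge c\sqrt{\log p}\quad\text{w.h.p.}$$
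So some inactive estimate exceeds $cr_n$ in absolute value. The estimate of the weakest active coefficient is at most $\beta_{\min}+O_P(\sigma_n/\sqrt n)=o_P(r_n)$ in absolute value. No threshold keeps the second and removes the first. ∎

### Proof of Theorem 4

Write $\mathrm A=\mathrm A_0$. By Theorem 3, w.h.p. $\hat\delta_j=1$ outside $\mathrm A$ and $\hat\delta_j\le1/2$ on $\mathrm A$. Equation (2.3) then says that $\theta$ is supported on $\mathrm A$ and

$$\hat J_{\mathrm A}^{\mathrm T}\Omega(\theta)^{-1}(G^{\mathrm T}\mathbf 1-\hat J\theta)=\frac{\omega}{n^2}\operatorname{diag}\Big(\frac{\hat\delta_j}{1-\hat\delta_j}\Big)_{j\in\mathrm A}\beta_{\mathrm A}. \tag{A.10}$$

Since $\beta_0$ is bounded, (2.5) implies $r_n\to0$, and hence $\omega/n\to0$. The right side of (A.10) is thus $o(1)(1+\|\theta\|)$.

As $d$ is fixed, w.h.p. $\max_i\|X_i\theta\|^2\le C\|\theta\|^2\log n$ for all $\theta$ supported on $\mathrm A$. Parts (b) and (c) of Lemma 2 give
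$$\|D(\theta)\|^2\le C(n+p\log n)\|\theta\|^2/n^2\le C\|\theta\|^2/n.$$

Fix a large $C'$ and let $\|\theta\|\le C'\sqrt p$. Then $\|\Omega^{-1/2}(G^{\mathrm T}\mathbf 1-\hat J\theta)\|=O_P(\sqrt p)$. By (A.6), replacing $\Omega(\theta)$ by $\Omega$ in (A.10) costs $O_P(\rho)\|\theta\|$. The vector $(\hat J-J)_{\mathrm A}^{\mathrm T}\Omega^{-1}G^{\mathrm T}\mathbf 1$ has conditional mean zero and conditional covariance $O_P(\rho^2)$. Also $\|\hat H(0)-H\|=O_P(\rho)$.

Uniformly on this ball, (A.10) therefore takes the form
$$\theta_{\mathrm A}=\theta^\circ+o_P(1)(1+\|\theta\|),\qquad\theta^\circ=(H_{\mathrm{AA}})^{-1}J_{\mathrm A}^{\mathrm T}\Omega^{-1}G^{\mathrm T}\mathbf 1,$$
with a remainder that is continuous in $\theta$. The conditional covariance of $\theta^\circ$ is $(H_{\mathrm{AA}})^{-1}$, so $\theta^\circ=O_P(1)$.

By Brouwer's theorem there is w.h.p. a solution within distance 1 of $\theta^\circ$. Every solution in the large ball equals $\theta^\circ+o_P(1)$ on $\mathrm A$. Since $\|\hat\theta\|\le C\sqrt p$, a solution nearest to $\hat\theta$ exists and lies in that ball. Its support is $\mathrm A$ because $\sigma_n/\sqrt n=o(\beta_{\min})$.

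Lemma 5, applied to the $d$ coordinate vectors, and the conditional Lindeberg theorem give
$$(H_{\mathrm{AA}})^{1/2}\theta^\circ\xrightarrow{L}N(0,I_d).$$
Finally, (A.6) gives $\|\hat H(\tilde\theta)-H\|=o_P(1)$. Together with Lemma 3(b), this proves the claims about $\tilde V$. ∎

### Proof of Theorem 5

We first bound $\Omega(\theta)$ from below for all $\theta$. Let $h=\beta-\beta_0$, and let $w$ have blocks $w_1,\dots,w_s\in\mathbb R^p$. The variable $w^{\mathrm T}Z_1^{\mathrm T}X_1h$ is a Gaussian quadratic form with matrix
$$\tfrac12\sum_l(w_lh^{\mathrm T}+hw_l^{\mathrm T})\otimes M_l .$$
By linear independence of the basis, its variance is at least $c\|w\|^2\|h\|^2$. Gaussian hypercontractivity and the Paley–Zygmund inequality show that its absolute value is at least $c\|w\|\|h\|$ with probability at least $c$. Since $\varepsilon_1$ is symmetric and independent of $X_1$,
$$P\left\{|w^{\mathrm T}g_1(\beta)|\ge c\|w\|\|h\|\right\}\ge c/2 .$$

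These events are defined by one polynomial inequality of degree four in the $(s+1)p$ parameters $(w,h)$. They therefore form a class of VC dimension $O(p)$ [23], and their empirical frequencies are uniformly within $O_P(\rho)$ of their probabilities [21]. Thus w.h.p. $\Omega_n(\beta)\succeq cn\|h\|^2I$ for all $\beta$. Together with Lemma 3(b), this gives
$$\Omega(\theta)\succeq c\phi(\theta)^2I,\qquad\hat H(\theta)\succeq c\phi(\theta)^{-2}I\qquad\text{for all }\theta .$$

One update maps $\theta$ to $\theta^+=\hat H(\theta)^{-1}\hat J^{\mathrm T}\Omega(\theta)^{-1}G^{\mathrm T}\mathbf 1$. Hence
$$\|\theta^+\|\le C\phi(\theta)\|\Omega(\theta)^{-1/2}G^{\mathrm T}\mathbf 1\|.$$
Decompose
$$G^{\mathrm T}\mathbf 1=G(\theta)_O^{\mathrm T}\mathbf 1+Z_O^{\mathrm T}X_O\theta/n+G_{O^c}^{\mathrm T}\mathbf 1 .$$
After multiplication by $\Omega(\theta)^{-1/2}$, the first term has length at most $|O|^{1/2}$. By Lemma 2, the other two then have total length at most $C(p\|\theta\|/n+\sqrt p)/\phi(\theta)$. It follows that $\|\theta^+\|\le C\sqrt p+C\rho\|\theta\|$, which is the asserted inequality. Roots of $U_n$ are fixed points of the update, so their bound follows.

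By (C5), $P(\|e_1\|>u)\le v(u)/u^2\le Cu^{-\kappa}$. The least squares error is thus w.h.p. at most $C\max_i\|e_i\|\le Cn^{2/\kappa}$. The factor $(C\rho)^{\log n}$ tends to zero faster than any power of $n$, and $\sigma_n$ is bounded below. The last iterate therefore has error at most $C\sigma_n\rho$ w.h.p.

The last iterate is also equivariant, so (A.9) applies to it and gives the coordinatewise bound. These two bounds are the only properties of $\hat\beta$ used for selection consistency and in Theorem 4. ∎

### Proof of Corollary 1

By (4.1),
$$r_n^2\asymp n^{(1-a)(2/\alpha-1)-1}\log n.$$
This tends to zero if $a>(2-2\alpha)/(2-\alpha)$, and to infinity otherwise. In the first case apply part 1) of Theorem 3 with $t=r_n^{1/2}$. In the second apply part 2). ∎

### Proof of Corollary 2

Redefine $G,D,\hat J,\Omega$ and $\theta$ for the submodel, with $\omega=n^{1/\alpha}$. All dimensions are now fixed, and GEE is the case of a single positive definite basis matrix. By Theorem 4 and (4.1), it suffices to show that, for any $\epsilon_n\to0$, there is w.h.p. no root with $\|\theta\|\le\epsilon_n$.

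Truncating the errors at a large multiple of $\omega$ shows that $\|\Omega\|=O_P(1)$. Split the subjects into a fixed number $\ell$ of groups of nearly equal size. After Winsorizing the errors at $\tau\omega$, each group's contribution to $\Omega$ has mean at least $c\tau^{2-\alpha}I/\ell$, and its entries have variance at most $C\tau^{4-\alpha}$. Chebyshev's inequality with small $\tau$ shows that the inverse of each group's contribution is $O_P(1)$.

Let $w$ be the first column of $\Omega^{-1}\hat J$. It is $\mathcal F$-measurable, and $1/\|w\|=O_P(1)$. Since $\|D(\theta)\|=O_P(\|\theta\|/\sqrt n)$, a root with $\|\theta\|\le\epsilon_n$ forces
$$|w^{\mathrm T}G^{\mathrm T}\mathbf 1|\le\epsilon_n'$$
for some deterministic $\epsilon_n'\to0$, apart from an event of vanishing probability.

Given $\mathcal F$, the variable $w^{\mathrm T}G^{\mathrm T}\mathbf 1$ is a sum of $\ell$ independent symmetric group sums. Their standard deviations exceed $2\epsilon_n'$ w.h.p. By the Paley–Zygmund inequality, each group sum then exceeds $\epsilon_n'$ in absolute value with conditional probability at least $3/16$.

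Now condition also on the absolute values of the group sums. If $j$ of them exceed $\epsilon_n'$, the inequality of Erdős [24] bounds the probability that the total lies in $[-\epsilon_n',\epsilon_n']$ by $C/\sqrt{j+1}$. The limit superior of the probability of such a root is therefore at most $C/\sqrt\ell$. Letting $\ell\to\infty$ completes the proof. ∎
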